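# Exponential Transfer of Optimality for Graph Neural Network Link Schedulers on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) for wireless link scheduling are trained on small networks and executed on large ones. Existing guarantees for this setting require networks close to a grid and lose a boundary term of order $1/\sqrt m$, where $m$ is the training size. This work proves that optimality transfers on Poisson Random Geometric Graphs (RGGs) of any density, with an error exponentially small in $\sqrt m$. We consider sum-rate maximization under primary interference with a minimum rate for each link. Any GNN that communicates over $O(\log(1/\varepsilon))$ hops and has small worst-case loss on networks of $O(\log^2(1/\varepsilon))$ users is $\varepsilon$-optimal and $\varepsilon$-feasible per user at every larger scale. Such a GNN exists with $\mathrm{poly}(1/\varepsilon)$ parameters. The results rest on a property of matchings: in a sparse geometric network with leaves everywhere, a locally optimal schedule outweighs every fair rate vector, whatever the weights. Finally, we show that the exponential rate is optimal and that it fails on grids.

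## I. Introduction

Graph Neural Networks (GNNs) are a common parameterization of wireless resource allocation policies [1]. In link scheduling with long-term constraints, a state-augmented GNN reads one price per link and returns a schedule, while dual descent adjusts the prices [2], [3]. Since its parameters do not depend on the network size, it can be trained on a small network and run on a large one. The question is whether it is still optimal there.

Transferability has been studied through graphons [4] and graphops [5]. For wireless conflict graphs, the closest results are those of Garcia Camargo, Wang and Ribeiro [6], [7], who pose the question above. They compare the loss or the output of a given GNN at two scales, assuming that the Random Geometric Graph (RGG) is close to a grid in spectral norm. For a GNN that communicates over $L$ hops and is trained at size $m$, their bounds contain a boundary term of order $L/\sqrt m$. Accuracy $\varepsilon$ then calls for $m$ of order at least $(L/\varepsilon)^2$. These bounds leave open whether a near-optimal GNN exists and whether the constraints hold during execution.

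Local scheduling theory gives polynomial tradeoffs too. Augmentations of size $k$ achieve a fraction $k/(k+2)$ of the capacity region [8], and graph partitioning gives a related tradeoff [9]. Greedy scheduling is throughput optimal under local pooling [10], which large RGGs of fixed density violate [11]. Correlation decay for matchings is known strictly inside the capacity region [12] and for certain independent random weights [13]. Dual descent, however, operates on the boundary of that region with dependent weights.

In this work we prove that optimality transfers at an exponential rate on Poisson RGGs, with no reference grid and no smoothness assumption. Dual descent does not need a maximum weight schedule. It only needs one that outweighs the rate vectors meeting the minimum rates (Section II). We turn this benchmark into a training loss (Section III). We then show that the loss can be made $e^{-\Omega(L)}$ and that it transfers with error $e^{-\Omega(\sqrt m)}$ (Section IV). Lower bounds show that these orders are the right ones, and that on grids the loss decays only polynomially (Section V).

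The proofs use Edmonds' matching theory [14], [15] and borrow three ideas: expansion produces short alternating paths [16], [17], shifted partitions average out boundaries [18], and GNNs with random features simulate local algorithms [19], [20]. The new step shows that the cost of cutting a network can be charged to the cost of its minimum rates.

## II. Link Scheduling on Conflict Graphs

A *geometric network* $G=(\mathcal V,\mathcal E)$ has finitely many users in the plane and a link between any two at distance at most $1$. A *leaf* is a user with exactly one link. Under primary interference, two links conflict when they share a user [21]. Let $\mathbf A$ be the adjacency matrix of the conflict graph and $d_e$ the number of links in conflict with $e$. The successful transmissions of a schedule $\mathbf p\in\{0,1\}^{\mathcal E}$ are

$$\mathbf r=\mathbf p\odot[\mathbf 1-\mathbf A\mathbf p]_+ .\tag{1}$$

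They form a matching of $G$. We identify matchings with their indicator vectors.

### A. Optimal Long-Term Rates

Time averages of (1) lie in the convex hull $\mathcal P$ of the matchings. Given minimum rates $\boldsymbol\Delta\in\mathcal P$, the best long-term sum rate of any scheduler, centralized or not, is

$$P^\star=\max\{\mathbf 1^\top\mathbf x:\ \mathbf x\in\mathcal P,\ \mathbf x\ge\boldsymbol\Delta\}.\tag{2}$$

Degrees in RGGs are unbounded, so feasible minimum rates must decrease in crowded places. For $\delta\in[0,1]$, we call $\mathbf x\in\mathcal P$ *$\delta$-fair* if

$$x_e\ge\frac{\delta}{1+d_e}\quad\text{for all }e\in\mathcal E.\tag{3}$$

Fair vectors always exist. Order the links at random and schedule those that precede all their conflicting links; this gives the rates $1/(1+d_e)$. We allow any $\delta$-fair requirement $\boldsymbol\Delta$ with $\delta>0$, for example $\Delta_e=\min\{0.1,\,1/(1+d_e)\}$. Strict feasibility is not assumed.

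### B. State-Augmented Execution

We use the execution of [3] with a cap $\Lambda$ on the dual variables. Start from $\boldsymbol\lambda(1)=\mathbf 0$. In slot $t\le T$, the policy receives the weights $\mathbf w(t)=(\mathbf 1+\boldsymbol\lambda(t))/(1+\Lambda)$ and produces the transmissions $\mathbf r(t)$. Then

$$\boldsymbol\lambda(t+1)=\Pi_{[0,\Lambda]}\Big[\boldsymbol\lambda(t)-\tfrac{\Lambda}{\sqrt T}\big(\mathbf r(t)-\boldsymbol\Delta\big)\Big],\tag{4}$$

where $\Pi$ clips each entry. We write $\bar{\mathbf r}=\frac1T\sum_t\mathbf r(t)$ and define

$$F_\delta(\mathbf w)=\max\{\mathbf w^\top\mathbf x:\ \mathbf x\text{ is }\delta\text{-fair}\}.\tag{5}$$

A Lagrangian maximizer attains $F_0(\mathbf w)$, the maximum weight of a matching. The analysis of (4) only requires $F_\delta(\mathbf w)$. This is still a demanding target, because at the optimal multipliers of (2) the two values coincide. A $(1-1/k)$-approximation guarantee therefore does not ensure it for any $k$.

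## III. Training on Small Networks

We now describe the policies, the networks and the training loss.

### A. Graph Neural Networks

With $\gamma$ the ReLU nonlinearity, layer $l$ of a GNN computes

$$\mathbf X_l=\gamma\Big(\sum_{k=0}^{k_l}\mathbf A^k\mathbf X_{l-1}\mathbf H_{lk}\Big).\tag{6}$$

The last layer has one feature, which is thresholded at $1/2$ to give $\mathbf p$. The *range* $L=\sum_l k_l$ counts communication hops; layers with $k_l=0$ use none. To break symmetry, users and links draw independent uniform labels $\xi\in[0,1]$ in each slot. The input features of link $e=uv$ are $1$, $w_e$, $\xi_e$, $\min(\xi_u,\xi_v)$ and $\max(\xi_u,\xi_v)$.

More generally, a *policy of range $L$* is any measurable rule $\boldsymbol\Phi$, the same for all graphs, that computes $p_e$ from the $L$-hop neighborhood of $e$ in the conflict graph and its features.

### B. Random Geometric Graphs

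Fix a density $\rho>0$. The RGG $G_n$ is the geometric network whose users form a Poisson process of intensity $\rho$ in a square of area $n/\rho$. It has $n$ users on average. The gap of a policy on a network, and its loss at scale $n$, are

$$\Gamma_\delta(G,\boldsymbol\Phi)=\sup_{\mathbf w\in[0,1]^{\mathcal E}}\Big(F_\delta(\mathbf w)-\mathbb E_\xi[\mathbf w^\top\mathbf r]\Big),\qquad \mathcal L_\delta(n,\boldsymbol\Phi)=\frac1n\,\mathbb E\,\Gamma_\delta(G_n,\boldsymbol\Phi).\tag{7}$$

We have $0\le\mathcal L_\delta\le1/2$. Since $F_\delta\le F_0$, any policy that nearly maximizes the Lagrangian for all prices has small loss.

## IV. Transferability of Optimality

Throughout, $\delta\in(0,1]$, and $c,C$ denote positive constants that depend only on $\rho$ and $\delta$. We begin with the deterministic property behind our results.

**Theorem 1.** *For all $D$, $\ell$ and $\delta$ there is $K_0$ with the following property. Let $G$ be a geometric network with degrees at most $D$ in which every user is within $\ell$ hops of a leaf. Let $\mathbf w\ge\mathbf 0$, and let $M$ be a matching whose weight cannot be increased by changing at most $K_0$ links. Then*

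$$\mathbf w^\top M\ge F_\delta(\mathbf w).$$

*Proof.* See Appendix A. ∎

Theorem 1 has no approximation factor, and $K_0$ depends neither on the weights nor on the network size. Under fair rates, a leaf is idle while its neighbor serves other links. This idle time absorbs the mismatch created when two schedules are joined along a boundary. The cost of the boundary is then proportional to $F_0-F_\delta$, even when that difference is zero.

Poisson networks violate the hypotheses of Theorem 1 only on clusters with exponentially small tails. This yields a GNN whose loss is small at every scale.

**Theorem 2.** *For every $L\ge1$ there is a GNN $\boldsymbol\Phi$ of range at most $L$, with at most $e^{CL}$ parameters, such that $\mathcal L_\delta(n,\boldsymbol\Phi)\le Ce^{-cL}$ for all $n\ge1$.*

*Proof.* See Appendix B. ∎

Training need not return this particular GNN. Our main result applies to whichever policy it returns.

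**Theorem 3.** *Let $\boldsymbol\Phi$ be any policy of range $L\le\frac1{100}\sqrt{m/\rho}$. For all $n\ge m\ge1$,*

$$\mathcal L_\delta(n,\boldsymbol\Phi)\le10\,\mathcal L_{\delta/4}(m,\boldsymbol\Phi)+Ce^{-c\sqrt m}.\tag{8}$$

*Proof.* See Appendix C. ∎

There is no term $L/\sqrt m$ in (8), although a constant fraction of the training links may see the border of their network. In exchange, training uses the stronger benchmark $F_{\delta/4}$, which Theorem 2 shows to be attainable. Combining Theorems 2 and 3 with the dynamics (4), we obtain optimality at scale.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there are $L\le C\log(1/\varepsilon)$ and $m\le C\log^2(1/\varepsilon)$ such that:*

*(a) Some GNN of range at most $L$, with at most $\varepsilon^{-C}$ parameters, has $\mathcal L_{\delta/4}(m,\boldsymbol\Phi)\le\varepsilon^2$.*

*(b) Let $\boldsymbol\Phi$ be any policy of range at most $L$ with $\mathcal L_{\delta/4}(m,\boldsymbol\Phi)\le\varepsilon^2$. Execute it on $G_n$ with $\Lambda=1/\varepsilon$, $T\ge\varepsilon^{-4}$ and any $\delta$-fair requirement $\boldsymbol\Delta=\boldsymbol\Delta(G_n)$. Then, for every $n\ge m$,*

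$$\frac1n\,\mathbb E\big[P^\star-\mathbf 1^\top\bar{\mathbf r}\big]\le C\varepsilon,\qquad\frac1n\,\mathbb E\big\|[\boldsymbol\Delta-\bar{\mathbf r}]_+\big\|_1\le C\varepsilon .$$

*Proof.* See Appendix D. ∎

The range, training size, model size and horizon are all independent of $n$. A single trained model serves all $\delta$-fair requirements.

## V. Sharpness and the Role of the Assumptions

The next result shows that the exponential rate cannot be improved, and that it needs both an irregular topology and positive minimum rates.

**Theorem 5.** *Let $\boldsymbol\Phi$ be any policy of range $L\ge1$, and let $q=2L+7$.*

*(a) On RGGs, $\mathcal L_\delta(n,\boldsymbol\Phi)\ge e^{-CL}$ for all $n\ge CL^2$.*

*(b) On the $k\times k$ grid, $\liminf_{k\to\infty}\Gamma_\delta/k^2\ge1/(2q^2)$.*

*(c) On a path of $k$ users with a leaf attached to each, $\liminf_{k\to\infty}\Gamma_0/k\ge1/(2q)$.*

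*Proof.* See Appendix E. ∎

By Theorem 2 and part (a), the best loss at range $L$ on large RGGs is $e^{-\Theta(L)}$. By part (b), loss $\varepsilon$ on a grid requires range $\Omega(\varepsilon^{-1/2})$. In this sense the grid, which is the reference model in [6], [7], is exponentially harder than a Poisson network. These bounds concern the one-slot gap (7). They do not rule out policies that use the dual variables as memory.

## VI. Conclusions

On Poisson networks of any density, optimality of constrained link scheduling transfers from polylogarithmic training sizes to all larger scales, with logarithmic communication range. The results determine orders of growth; the constants in the proofs are far too large to guide a design. The training loss is a worst case over prices, and we do not prove that gradient descent minimizes it. Training with sampled prices, and interference models beyond the primary one, remain open.

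## References

[1] M. Eisen and A. Ribeiro, "Optimal wireless resource allocation with random edge graph neural networks," *IEEE Trans. Signal Process.*, 2020.

[2] M. Calvo-Fullana, S. Paternain, L. Chamon and A. Ribeiro, "State augmented constrained reinforcement learning: Overcoming the limitations of learning with rewards," *IEEE Trans. Autom. Control*, 2024.

[3] R. Garcia Camargo, Z. Wang, N. NaderiAlizadeh and A. Ribeiro, "Long-horizon wireless link scheduling with state-augmented graph neural networks," arXiv:2607.18480, 2026.

[4] L. Ruiz, L. Chamon and A. Ribeiro, "Transferability properties of graph neural networks," *IEEE Trans. Signal Process.*, 2023.

[5] T. Le and S. Jegelka, "Limits, approximation and size transferability for GNNs on sparse graphs via graphops," *NeurIPS*, 2023.

[6] R. Garcia Camargo, Z. Wang and A. Ribeiro, "Limit analysis of graph neural networks with wireless conflict graphs," arXiv:2606.03794, 2026.

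[7] R. Garcia Camargo, Z. Wang and A. Ribeiro, "Scalability of graph neural network policies in wireless communication networks," arXiv:2609.06066, 2026.

[8] S. Sanghavi, L. Bui and R. Srikant, "Distributed link scheduling with constant overhead," *ACM SIGMETRICS*, 2007.

[9] K. Jung and D. Shah, "Low delay scheduling in wireless network," *IEEE ISIT*, 2007.

[10] A. Dimakis and J. Walrand, "Sufficient conditions for stability of longest-queue-first scheduling: Second-order properties using fluid limits," *Adv. Appl. Probab.*, 2006.

[11] J. Wildman and S. Weber, "On characterizing the local pooling factor of greedy maximal scheduling in random graphs," arXiv:1409.0932, 2014.

[12] J. Kahn and P. M. Kayll, "On the stochastic independence properties of hard-core distributions," *Combinatorica*, 1997.

[13] W.-K. Lam and A. Sen, "Correlation decay for maximum weight matchings on sparse graphs," arXiv:2511.18861, 2025.

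[14] J. Edmonds, "Paths, trees, and flowers," *Canad. J. Math.*, 1965.

[15] J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *J. Res. Nat. Bur. Standards B*, 1965.

[16] R. Lyons and F. Nazarov, "Perfect matchings as IID factors on non-amenable groups," *European J. Combin.*, 2011.

[17] E. Csóka and G. Lippner, "Invariant random perfect matchings in Cayley graphs," *Groups Geom. Dyn.*, 2017.

[18] D. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *J. ACM*, 1985.

[19] A. Loukas, "What graph neural networks cannot learn: Depth vs width," *ICLR*, 2020.

[20] R. Sato, M. Yamada and H. Kashima, "Random features strengthen graph neural networks," *SIAM SDM*, 2021.

[21] B. Hajek and G. Sasaki, "Link scheduling in polynomial time," *IEEE Trans. Inf. Theory*, 1988.

[22] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

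[23] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

## VII. Appendix

For a set $U$ of users, $U^t$ denotes the users within $t$ hops of $U$ in $G$, and $B(v,t)=\{v\}^t$.

### A. Proof of Theorem 1

We first prove three lemmas that hold on every geometric network. Fix $\mathbf w\in[0,1]^{\mathcal E}$, a $\delta$-fair $\mathbf x$ attaining $F_\delta(\mathbf w)$, a maximum weight matching $M^\star$, and integers $\ell,N\ge2$. Set

$$\theta=\frac1{100},\qquad\eta=\frac\delta{2N},\qquad\omega=\frac{\eta}{16\ell^2N},\qquad\beta=\frac\omega8,\qquad K=\Big\lceil\frac3{\theta\omega}\Big\rceil .$$

Links $e$, users $v$ and odd sets $S$ of users define *constraints*, with slacks

$$s_e(\mathbf z)=z_e,\qquad s_v(\mathbf z)=1-\sum_{e\ni v}z_e,\qquad s_S(\mathbf z)=\frac{|S|-1}2-\sum_{e\subseteq S}z_e .$$

Slacks are nonnegative on $\mathcal P$ and are integers on matchings. A constraint is *tight* if its slack is zero. We also regard a constraint $i$ as the set of its users.

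**Good users.** A component is *large* if it has more than $N$ users. A user $v$ is *good* if $|B(v,\ell+1)|\le N$ and, in case its component is large, $B(v,\ell)$ contains a leaf. Other users are *bad*. Users in a square of side $1/2$ are mutually adjacent, so such a square holds at most $N$ good users. Hence every ball of integer radius $t\ge1$ holds at most $16t^2N$ good users.

For a good user $v$ in a large component, fix a shortest path to a nearest leaf $u$ and call it the *route* of $v$. The *items* of the route are its links, with values $x_e$, and its leaf, with value $s_u(\mathbf x)$. Links inside $B(v,\ell)$ have $1+d_e\le2N$ and thus $x_e\ge\eta$. The neighbor of $u$ has a second link inside $B(v,\ell)$, so $s_u(\mathbf x)\ge\eta$ as well. An item lies on at most $16\ell^2N$ routes. We conclude:

**(R)** If each of $k$ good users in large components picks an item on its route, the distinct items picked have total value at least $\omega k$.

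**A localized dual.** Edmonds' weighted matching algorithm [15] gives a laminar family of odd sets, called *blossoms*, and multipliers $y_i\ge0$ on links, users and blossoms, such that

$$\sum_iy_is_i(\mathbf z)=F_0(\mathbf w)-\mathbf w^\top\mathbf z\quad\text{for all }\mathbf z\in\mathbb R^{\mathcal E}.\tag{9}$$

In each blossom, the maximal proper sub-blossoms and the remaining users are joined by links in an odd cycle. Blossoms are therefore connected. Pairing these parts along the cycle gives, by induction:

**(B)** For each blossom $S$ and each $v\in S$, there is a perfect matching of $S\setminus\{v\}$ that is tight on all blossoms contained in $S$.

Comparing coefficients in (9) gives

$$w_e=y_u+y_v+\sum_{S\supseteq e}y_S-y_e\qquad(e=uv).\tag{10}$$

Let $\partial S$ be the set of links leaving $S$. For odd $S$, counting endpoints gives

$$\mathrm{out}_{\mathbf z}(S):=\sum_{e\in\partial S}s_e(\mathbf z)+\sum_{v\in S}s_v(\mathbf z)=1+2s_S(\mathbf z).\tag{11}$$

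For each blossom with $s_S(\mathbf x)>1/\theta$, add $y_S/2$ to the multipliers of its users and of the links in $\partial S$, and then set $y_S=0$. By (11), this raises the left side of (9) by the constant $y_S/2$, so (10) still holds. From now on $y$ denotes the modified multipliers, and

$$\mathcal D(\mathbf z):=\sum_iy_is_i(\mathbf z)=F_0(\mathbf w)-\mathbf w^\top\mathbf z+\mathcal D(M^\star),\qquad 2\mathcal D(M^\star)\le\theta\,\mathcal D(\mathbf x).\tag{12}$$

The inequality holds because, by (9), the removed multipliers sum to at most $\theta(F_0(\mathbf w)-\mathbf w^\top\mathbf x)$.

Call a blossom *light* if $s_S(\mathbf x)\le1/\theta$. Only light blossoms now have positive multipliers. *A light blossom has at most $K$ good users.* In a component that is not large, this follows from $K\ge N$. Otherwise, every route from $S$ leaves $S$ or ends in it, so it has an item counted in $\mathrm{out}_{\mathbf x}(S)\le3/\theta$, and (R) applies.

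For a set $U$ of users and a matching $M$, define the nonnegative quantities

$$\mathcal D_U(\mathbf z)=\sum_i\frac{|i\cap U|}{|i|}\,y_is_i(\mathbf z)\quad(\mathbf z\in\mathcal P),\qquad \mathrm{err}(U)=2\mathcal D_U(M^\star)+\theta\mathcal D_U(\mathbf x)+\theta\mathcal D_U(M).$$

Both are additive in $U$. By (12),

$$F_\delta(\mathbf w)-\mathbf w^\top M=\mathcal D(M)-\mathcal D(\mathbf x),\qquad\mathrm{err}(\mathcal V)\le2\theta\mathcal D(\mathbf x)+\theta\mathcal D(M).\tag{13}$$

**Repairing a matching.** Consider one large component. Let $\mathcal F$ be a family of user and blossom constraints in it, each consisting of good users and satisfying $s_i(\mathbf x)\le\beta$. The maximal blossoms of $\mathcal F$ and the remaining single users partition the component into *groups*. Each group $X$ is connected and odd, with $|X|\le K$ and $\mathrm{out}_{\mathbf x}(X)\le1+2\beta$. A group is *mandatory* if the constraints of all its users belong to $\mathcal F$. Let $H$ be the multigraph obtained by contracting the groups.

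Let $j_0$ be the least positive integer with $(1+\beta)^{j_0}>16(4Kj_0)^2N$, and put $t_0=4Kj_0$.

**Lemma 1.** *Suppose a matching $\bar M$ of $H$ misses the mandatory group containing $v$. By changes among groups contained in $B(v,t_0+2K)$, it can be made to cover this group and all mandatory groups that it covered before.*

*Proof.* Let $H_0$ be the subgraph induced by the groups that meet $B(v,t_0)$ and their $\bar M$-partners. Grow an alternating tree in $H_0$ from the group of $v$. By [14], we find either an augmenting path, which proves the lemma, or a Hungarian tree. The latter consists of *inner* groups and *outer sets*, all disjoint, such that:

- each outer set is a connected union of an odd number of groups, and one of them contains $v$;
- each group in an outer set is reached from the group of $v$ by an even alternating path;
- each link of $H_0$ that leaves an outer set ends in an inner group;
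- $\bar M$ matches the inner groups to distinct outer sets.

If an outer set contains a group that is not mandatory, switching along its alternating path proves the lemma. Suppose there is no such group. Then all outer users $u$ are good and have $s_u(\mathbf x)\le\beta<\eta$, so no route ends at an outer user. We show that the number $\nu(a)$ of outer users in $B(v,a)$ grows exponentially.

Fix $a\ge0$ with $a+4K\le t_0$, and write $\nu_-=\nu(a)$ and $\nu_+=\nu(a+4K)$. Let $k$ be the number of outer sets that meet $B(v,a)$. Let $I$ be the set of inner groups that meet $B(v,a+2K+1)$. They are matched to distinct outer sets that meet $B(v,a+4K)$. Hence $|I|\le k+\nu_+-\nu_-\le\nu_+$, and

$$\sum_{X\in I}\mathrm{out}_{\mathbf x}(X)\le k+\nu_+-\nu_-+2\beta\nu_+.\tag{14}$$

We bound the same sum from below with two disjoint collections of terms.

First, let $O$ be one of the $k$ outer sets. The links that leave $O$ from users in $B(v,a+2K)$ end in groups of $I$. If $|O|\le K$, these are all the links of $\partial O$, and (11) shows that their value is at least $1-\beta|O|$. If $|O|>K$, then by connectivity $O$ has at least $K$ users in $B(v,a+K)$. Their routes leave $O$ through such links, whose value is at least $\omega K\ge1$ by (R). The total over the $k$ sets is at least $k-\beta\nu_+$.

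Second, follow the route of each outer user in $B(v,a)$ past its last outer user. The next user lies in a group $X\in I$. The route then ends in $X$ or leaves $X$ toward a user that is not outer. In both cases it has an item counted in $\mathrm{out}_{\mathbf x}(X)$ that is not in the first collection. By (R), these items have value at least $\omega\nu_-$.

Comparison with (14) gives $(1+\omega)\nu_-\le(1+3\beta)\nu_+$, so $\nu_+\ge(1+\beta)\nu_-$. Since $\nu(0)=1$, we get $\nu(t_0)\ge(1+\beta)^{j_0}>16t_0^2N$. This is impossible, because outer users are good. ∎

**Joining two matchings.** Set

$$R_1=t_0+4K,\qquad J_0=\Big\lceil\frac K{\beta\theta}\Big\rceil,\qquad R=(J_0+1)(2R_1+2K+1).$$

For fixed $\delta$, $R$ is bounded by a polynomial in $\ell$ and $N$. Call $U$ *insulated* if $U^R\setminus U$ has no bad user. Let $\mathrm{gain}(Y)$ be the largest increase in the weight of $M$ obtainable by changing only links with both ends in $Y$.

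**Lemma 2.** *For every matching $M$ and every insulated set $U$,*

$$\mathcal D_U(M)\le\mathrm{gain}(U^R)+\mathrm{err}(U^R).$$

*Proof.* All terms add over components, so we work in one component that meets $U$. By (10), an increase in weight equals the decrease in $\mathcal D$. If the component is not large, it lies in $U^R$, and replacing $M$ by $M^\star$ on it proves the claim. Assume that it is large.

The *level* of a user is its hop distance to $U$. Levels $1,\dots,R$ contain $J_0$ disjoint bands of the form $[\tau-R_1-K,\ \tau+R_1+K]$, all consisting of good users. Choose the band that minimizes $\mathcal D_{\rm band}(\mathbf x)+\mathcal D_{\rm band}(M)+\mathcal D_{\rm band}(M^\star)$. Its *core* consists of the levels $[\tau-R_1,\tau+R_1]$.

Let $\mathcal F$ contain all user and blossom constraints that consist of good users, have $s_i(\mathbf x)\le\beta$, and are tight for both $M$ and $M^\star$. By tightness, $M$ and $M^\star$ project to matchings of $H$ that cover all mandatory groups. Fix a reference user in each group, and call the group *inside* if that user has level at most $\tau$, and *outside* otherwise.

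Take the links of $M^\star$ between inside groups and the links of $M$ between outside groups. A mandatory group missed by this matching has lost a link between the two sides, so its reference level is within $2K$ of $\tau$. Repair these groups one at a time with Lemma 1. Every group that lost a link or is affected by a repair lies in the core.

Now expand the groups. Unaffected groups keep the internal links of $M^\star$ if inside, and of $M$ if outside. In an affected blossom, apply (B) with $v$ the endpoint of its external matching link. If there is no such link, the group is not mandatory, and we choose a user $v$ whose constraint is not in $\mathcal F$. The resulting matching $M'$ is tight on $\mathcal F$. It agrees with $M^\star$ on links that touch a level below the core, and with $M$ on links that touch a level above it.

Consider a constraint $i$ with $y_i>0$ that meets the core. It has at most $K$ users. Otherwise, being connected, it would have $K+1$ users in the band, which is impossible for a light blossom. So $i$ lies in the band and $s_i(M')\le K$. If $i\in\mathcal F$, then $s_i(M')=0$. If not, then $s_i(\mathbf x)+s_i(M)+s_i(M^\star)\ge\beta$, by the definition of $\mathcal F$ or, for a link, because $x_e\ge\eta$. By the choice of the band, these constraints contribute at most

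$$\theta\big[\mathcal D_{U^R}(\mathbf x)+\mathcal D_{U^R}(M)+\mathcal D_{U^R}(M^\star)\big]$$

to $\mathcal D(M')$.

Every other constraint with $y_i>0$ lies entirely above or entirely below the core. Those above have equal slacks for $M$ and $M'$. Those below include all that meet $U$, and contribute at least $\mathcal D_U(M)-\mathcal D_{U^R}(M^\star)$ to $\mathcal D(M)-\mathcal D(M')$. Therefore

$$\mathrm{gain}(U^R)\ge\mathcal D(M)-\mathcal D(M')\ge\mathcal D_U(M)-\mathrm{err}(U^R).\qquad∎$$

Let $Z$ be the set of users within $2R$ hops of a bad user, and put $K'=36R^2N$. For a good user $v$, its *zone* $Z_v$ is the $K'$-hop ball about $v$ in the subgraph induced by the good users.

**Lemma 3.** *For every matching $M$,*

$$F_\delta(\mathbf w)-\mathbf w^\top M\le10\Big[\mathrm{gain}(Z)+\sum_{v\text{ good}}\mathrm{gain}(Z_v)\Big].$$

*Proof.* Let $U_0$ be the set of users within $R$ hops of a bad user, so that $U_0^R=Z$. Partition the other users into sets $U_1,U_2,\dots$ by a square grid of side $R$. All these sets are insulated. Each user lies in at most nine of the sets $U_j^R$ with $j\ge1$. Summing Lemma 2 and using (13) gives

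$$0.9\,\mathcal D(M)-0.2\,\mathcal D(\mathbf x)\le\mathrm{gain}(Z)+\sum_{j\ge1}\mathrm{gain}(U_j^R).$$

The left side is at least $0.9(F_\delta(\mathbf w)-\mathbf w^\top M)$. For $j\ge1$, the set $U_j^R$ consists of good users in a square of side $3R$, so it has at most $K'$ users. Its gain is the sum of the gains of the components it induces, and each component lies in the zone of any of its users. The last sum is therefore at most $9\sum_v\mathrm{gain}(Z_v)$. ∎

To prove Theorem 1, rescale $\mathbf w$ into $[0,1]^{\mathcal E}$, assume $\ell\ge2$, and take $N=(D+2)^{\ell+1}$. All users are good, so $Z$ is empty. Zones have at most $K_0=16K'^2N$ users, so two matchings of a zone differ in at most $K_0$ links. Thus all gains in Lemma 3 vanish. ∎

### B. Proof of Theorem 2

We first show that bad users are rare in $G_n$. Take $N=\ell^3$ and partition the plane into square *cells* of side $2R$. Cells that share a side or a corner are adjacent. A cell is *unsafe* if it or an adjacent cell contains a bad user. In particular, all users of $Z$ lie in unsafe cells.

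**Lemma 4.** *There is $\ell=\ell(\rho,\delta)$ such that the following holds for all $n$, all $k\ge1$ and every cell. With probability at least $1-2^{-k}$, the cell belongs to no connected set of $k$ or more cells of which at least half are unsafe.*

*Proof.* Add a user at a point $v$ of the square. Let $A_j$ be the event that some user is exactly $j$ hops from $v$ and $B(v,j)$ contains no leaf. Then $A_{j+3}\subseteq A_j$. Let $A'$ be the event that $A_j\setminus A_{j+3}$ holds and $B(v,j+3)$ contains at most 25 leaves.

On $A_{j+3}$, take a user $u$ at $j+3$ hops from $v$ and a neighbor $u'$ at $j+2$ hops. Delete all other users in the unit disc about $u$. No user of $B(v,j+1)$ is deleted, so $A_j$ still holds, and $u$ becomes a leaf at $j+3$ hops. Every leaf now in $B(v,j+3)$ has lost a neighbor, so it lies within distance $2$ of $u$. These leaves are pairwise more than $1$ apart, so there are at most 25 of them by an area count. The new configuration is thus in $A'$.

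Call a pair $(u,u')$ of adjacent Poisson points *admissible* if $v$ lies outside the disc about $u$ and this deletion gives a configuration in $A'$ with $u\in B(v,j+3)$. For given positions $u,u'$, admissibility depends only on the process outside the disc. Independently of it, the disc has no further point with probability at least $e^{-\pi\rho}$. The multivariate Mecke formula [22, Ch. 4] expresses expected counts of pairs as integrals over their positions, and so gives

$$\begin{aligned}\mathbb P(A_{j+3})&\le\mathbb E\,\#\{\text{admissible pairs}\}\\&\le e^{\pi\rho}\,\mathbb E\,\#\{\text{admissible pairs with nothing to delete}\}\\&\le25e^{\pi\rho}\big(\mathbb P(A_j)-\mathbb P(A_{j+3})\big).\end{aligned}$$

Hence $\mathbb P(A_\ell)$ decays exponentially in $\ell$, uniformly in $v$ and $n$.

If $v$ is bad, then $A_\ell$ holds or the disc of radius $\ell+1$ about $v$ has more than $\ell^3$ users. Both probabilities are exponentially small in $\ell$, while $R$ is polynomial in $\ell$. By the Mecke formula, a cell is unsafe with probability at most $p=36R^2\rho\sup_{v,n}\mathbb P(v\text{ is bad})$, which tends to zero as $\ell$ grows.

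Whether a user is bad is determined within distance $R$. So cells whose coordinates agree modulo 5 are unsafe independently. At most $64^j$ connected sets of $j$ cells contain a given cell. Each is at least half unsafe with probability at most $2^jp^{j/50}$. Choose $\ell$ with $128p^{1/50}\le1/4$ and sum over $j\ge k$. ∎

Fix this $\ell$ from now on. Since $\mathcal L_\delta\le1/2$, we may assume that $L$ is large.

**A local search.** Round the weights to $\hat w_e=2^{-L}\lfloor2^Lw_e+\xi_e\rfloor$. Starting from the empty matching, run the following two steps with weights $\hat{\mathbf w}$ in rounds $j=1,\dots,J$. Ties are broken lexicographically by the order of the user labels.

1. Reoptimize the matching inside each component of the subgraph induced by $Z$.
2. Reoptimize it inside the zone of each *center*. A good user is a center if the $j$th binary digit of its label is 1, and this digit is 0 for all other users within $2K'$ hops in the good subgraph.

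Zones of distinct centers are disjoint, and each good user is a center with probability bounded below by a positive constant. After step 1 we have $\mathrm{gain}(Z)=0$. Let $f_j=F_\delta(\hat{\mathbf w})-\hat{\mathbf w}^\top M_j$, where $M_j$ is the matching after round $j$. Lemma 3 gives $\mathbb E_\xi f_{j+1}\le(1-c)\mathbb E_\xi f_j$. Accounting for the rounding,

$$F_\delta(\mathbf w)-\mathbb E_\xi[\mathbf w^\top M_J]\le\big((1-c)^J+2^{-L}\big)|\mathcal V|.\tag{15}$$

**Truncation to range $L$.** Let $G_e$ be the subnetwork formed by the links within $L$ conflict hops of $e$. Link $e$ runs the same search on $G_e$ and outputs its own status.

Goodness, membership in $Z$, zones and centers are determined within a bounded number of hops. They are therefore the same in $G$ and $G_e$, except at users at least $L-C_1$ hops from $e$, for a constant $C_1$. In one round, a disagreement between the two runs can spread across only one component induced by $Z$ and one zone. Enlarging $C_1$ if needed, induction on the rounds shows the following. If the runs disagree at $e$, then some path from an endpoint of $e$ reaches hop distance $L-C_1$ and has at most $C_1J$ users outside $Z$.

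We may take this path to be induced. It then has at most two users in each square of side $1/2$, so it meets at least $L/(64R^2)$ cells. Choose $J=\lfloor L/(200C_1R^2)\rfloor$. Then at least half of these cells are unsafe. Lemma 4 and the Cauchy–Schwarz inequality, applied in each of the $O(n)$ cells, show that the expected number of links with such a path is at most $Cne^{-cL}$. This set of links does not depend on $\mathbf w$.

**Realization as a GNN.** The *type* of a link consists of $\hat w_e$ and the first $L$ digits of its two user labels. There are at most $2^{3L+1}$ types. Layers with $k_l=0$ compute the one-hot code of the type, using ReLU ramps of width $2^{-L}$ in place of the jumps of the three floor functions. For every $\mathbf w$, the code of a link is exact except with probability $3\cdot2^{-L}$.

Next apply $L$ times the update $\mathbf X\leftarrow\min(1,\mathbf X+\mathbf A\mathbf X)$, which is a difference of two ReLUs and uses one hop. Each link keeps a copy of its own code. Link $e$ now knows which types occur in $G_e$. If the codes are exact and the truncated user labels in $G_e$ are distinct, this determines $G_e$ and all the data used by the search. By [15], the output of $e$ is a Boolean function of these bits computable in time $e^{O(L)}$. It thus has a Boolean circuit of size $e^{O(L)}$, which ReLU layers with $k_l=0$ evaluate exactly.

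If $G_e$ has $n_e$ users, a code error or label collision in it has probability at most $4n_e^22^{-L}$. Poisson moment bounds give $\mathbb E\sum_en_e^2\le CnL^4$. Each link whose output differs from $M_J$ removes at most two links of $M_J$ from (1). Together with (15), this gives $\mathcal L_\delta(n,\boldsymbol\Phi)\le Ce^{-cL}$. ∎

### C. Proof of Theorem 3

Let $W=\sqrt{m/\rho}$ and $h=W/26$. We may assume that $m$ is large, so that $h\ge20R$ and $L+2\le0.3h$. Planar distances in this proof are in the maximum norm.

**Windows.** Partition the plane into half-open *tiles* of side $24h$, and take the twelve diagonal shifts of this partition by multiples of $2h$. Keep the tiles that meet the square $\Omega$ of $G_n$. Their number is at most

$$12\Big(\tfrac{13}{12}\sqrt{n/m}+2\Big)^2\le115\,n/m.$$

Enlarging a tile $Q$ by $h$ on each side gives a half-open square $Q^+$ of side $W$. In each coordinate, a point lies in the overlap of two enlarged intervals for exactly one shift. So every point lies in at most 15 of the squares $Q^+$.

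Fix a square of side $W$ that lies in $\Omega$ and contains $Q^+\cap\Omega$. The network $G_Q$ induced on it has the law of $G_m$.

Call $Q$ *sound* if no connected set of $\lfloor h/(20R)\rfloor$ unsafe cells meets $Q^+$. By Lemma 4, this fails with probability at most $Ce^{-c\sqrt m}$.

Now fix $G=G_n$ and $\mathbf w\in[0,1]^{\mathcal E}$, and construct $\mathbf x$, $y$ and $\mathcal D$ as in Appendix A. They do not depend on the labels. Let $M$ be the matching (1) produced by $\boldsymbol\Phi$. We identify a square with the set of its users.

**Sound tiles.** If $Q$ is sound, every connected set of unsafe cells that meets $Q^+$ has diameter at most $h/10$. This has two consequences.

First, start from the users of $Q$ and repeatedly add bad users within $R$ hops, until the resulting set $U$ is insulated. The added users form chains through unsafe cells, so $U^R$ lies within $2R+h/10\le h/5$ of $Q$.

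Second, every light blossom that meets $Q^+$ has diameter at most $h/10$. This is clear if it has at most $K$ users. Otherwise each of its users lies in a connected subset of $K+1$ of its users, one of which is bad. All its cells are then unsafe.

We next localize the weights. Let $Y$ be the set of users within $h/2$ of $Q$. For user and blossom constraints, put $y'_i=y_i$ if $i$ meets $Y$ and $y'_i=0$ otherwise. For $e=uv$, define

$$a_e=y'_u+y'_v+\sum_{S\supseteq e}y'_S,\qquad w'_e=\min(w_e,a_e),\qquad y'_e=a_e-w'_e .$$

By (10), we have $0\le y'_e\le y_e$, and $w'_e=w_e$ on links inside $Y$. Also $\mathbf w'\in[0,1]^{\mathcal E}$, and both $\mathbf w'$ and $y'$ are supported within $0.6h+1$ of $Q$.

Write $F^Q_\delta$ for (5) on $G_Q$. The function $\sum_iy'_is_i(\mathbf z)$ equals a constant minus $\mathbf w'^\top\mathbf z$, and it is nonnegative on matchings. The constant is therefore at least $F_0^Q(\mathbf w')$, and

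$$F_0^Q(\mathbf w')-\mathbf w'^\top\mathbf x\le\sum_iy'_is_i(\mathbf x)\le\mathcal D_{Q^+}(\mathbf x).\tag{16}$$

The restriction of $\mathbf x$ to $G_Q$ can violate (3) only on the set $\mathcal B$ of links whose conflict degree has dropped. Define $\mathbf x''$ on $G_Q$ to equal the random-order rates of Section II-A on $\mathcal B$, zero on other links in conflict with $\mathcal B$, and $\mathbf x$ elsewhere. The two nonzero parts share no user, so $\mathbf x''$ is a convex combination of matchings. The average of $\mathbf x$ and $\mathbf x''$ is $(\delta/2)$-fair on $G_Q$. It equals $\mathbf x$ on the support of $\mathbf w'$, since the altered links are at distance at least $h-3$ from $Q$. Averaging once more with a maximum weight matching gives

$$F^Q_{\delta/4}(\mathbf w')\ge\tfrac12F_0^Q(\mathbf w')+\tfrac12\mathbf w'^\top\mathbf x.\tag{17}$$

Run $\boldsymbol\Phi$ on $G_Q$ with weights $\mathbf w'$ and the same labels, obtaining a matching $M_Q$. The success of a link touching $U^R$ depends only on links inside $U^{R+L+2}\subseteq Y$. So $M_Q$ and $M$ agree on all links touching $U^R$, and any improvement of $M$ inside $U^R$ improves $M_Q$ by the same amount. Using (7), (17) and (16) in turn,

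$$\begin{aligned}\mathbb E_\xi\,\mathrm{gain}(U^R)&\le F_0^Q(\mathbf w')-\mathbb E_\xi[\mathbf w'^\top M_Q]\\&\le F_0^Q(\mathbf w')-F^Q_{\delta/4}(\mathbf w')+\Gamma_{\delta/4}(G_Q,\boldsymbol\Phi)\\&\le\tfrac12\mathcal D_{Q^+}(\mathbf x)+\Gamma_{\delta/4}(G_Q,\boldsymbol\Phi).\end{aligned}$$

Lemma 2 now yields

$$\mathbb E_\xi\mathcal D_Q(M)\le\tfrac12\mathcal D_{Q^+}(\mathbf x)+\mathbb E_\xi\,\mathrm{err}(Q^+)+\Gamma_{\delta/4}(G_Q,\boldsymbol\Phi).\tag{18}$$

**Other tiles.** We claim that $\mathcal D_Q(M)\le3|\mathcal V\cap Q|$ always holds. For the original multipliers, (9) shows that $M^\star$ is tight wherever $y_i>0$. In particular, $y_e=0$ on its links. A user with $y_v>0$ is covered by such a link, so $y_v\le1$ by (10). The smallest blossom containing $v$ with a positive multiplier also contains such a link, so $\sum_{S\ni v}y_S\le1$.

Thus $\pi_v=y_v+\frac12\sum_{S\ni v}y_S\le3/2$, and the modification of the multipliers leaves $\pi_v$ unchanged. User and blossom constraints contribute at most $\pi_v$ to $\mathcal D_{\{v\}}(M)$. A link $e=uv$ of $M$ contributes $y_e/2\le(\pi_u+\pi_v)/2$, by (10). The claim follows.

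**Summation.** Define

$$\Sigma=\sum_Q\Big[\Gamma_{\delta/4}(G_Q,\boldsymbol\Phi)+3|\mathcal V\cap Q|\,\mathbb 1\{Q\text{ is not sound}\}\Big],$$

which does not depend on $\mathbf w$. Summing (18) or the claim over all tiles, and using (13), gives

$$12\,\mathbb E_\xi\mathcal D(M)\le15\big[0.52\,\mathcal D(\mathbf x)+0.01\,\mathbb E_\xi\mathcal D(M)\big]+\Sigma .$$

Hence $11.85\,(\mathbb E_\xi\mathcal D(M)-\mathcal D(\mathbf x))\le\Sigma$. By (13), the supremum over $\mathbf w$ gives $\Gamma_\delta(G_n,\boldsymbol\Phi)\le\Sigma/11.85$. Finally, the Cauchy–Schwarz inequality gives

$$\mathbb E\,\Sigma\le115\,n\,\mathcal L_{\delta/4}(m,\boldsymbol\Phi)+Cne^{-c\sqrt m},$$

and (8) follows. ∎

### D. Proof of Theorem 4

Part (a) is Theorem 2 with $\delta/4$ in place of $\delta$ and $L$ a large multiple of $\log(1/\varepsilon)$. Take $m$ to be a large multiple of $L^2$. By Theorem 3, every policy in (b) has $\mathcal L_\delta(n,\boldsymbol\Phi)\le11\varepsilon^2$.

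Fix the network. Let $\Gamma=\Gamma_\delta(G_n,\boldsymbol\Phi)$ and $\mathbf g(t)=\mathbf r(t)-\boldsymbol\Delta$. An optimizer of (2) is $\delta$-fair, so $F_\delta(\mathbf 1+\boldsymbol\lambda)\ge P^\star+\boldsymbol\lambda^\top\boldsymbol\Delta$ for all $\boldsymbol\lambda\ge\mathbf 0$. The labels of slot $t$ are independent of $\boldsymbol\lambda(t)$, and therefore

$$\mathbb E_\xi\big[\mathbf 1^\top\mathbf r(t)+\boldsymbol\lambda(t)^\top\mathbf g(t)\big]\ge P^\star-(1+\Lambda)\Gamma.\tag{19}$$

We now use the standard regret bound for projected gradient steps [23]. With $\alpha=\Lambda/\sqrt T$, every $\boldsymbol\mu\in[0,\Lambda]^{\mathcal E}$ satisfies

$$\|\boldsymbol\lambda(t+1)-\boldsymbol\mu\|^2\le\|\boldsymbol\lambda(t)-\boldsymbol\mu\|^2-2\alpha(\boldsymbol\lambda(t)-\boldsymbol\mu)^\top\mathbf g(t)+\alpha^2|\mathcal E|.$$

Summing gives $\frac1T\sum_t(\boldsymbol\lambda(t)-\boldsymbol\mu)^\top\mathbf g(t)\le\Lambda|\mathcal E|/\sqrt T$ on every trajectory. Choose $\mu_e=\Lambda$ if $\bar r_e<\Delta_e$, and $\mu_e=0$ otherwise. With (19), we obtain

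$$\mathbb E_\xi\Big[P^\star-\mathbf 1^\top\bar{\mathbf r}+\Lambda\big\|[\boldsymbol\Delta-\bar{\mathbf r}]_+\big\|_1\Big]\le(1+\Lambda)\Gamma+\frac{\Lambda|\mathcal E|}{\sqrt T}.$$

Since $\mathbb E|\mathcal E|\le\pi\rho n/2$, the right side has expectation at most $C\varepsilon n$. Dropping the violation term gives the first bound. Using $P^\star-\mathbf 1^\top\bar{\mathbf r}\ge-|\mathcal V|/2$ and dividing by $\Lambda$ gives the second. ∎

### E. Proof of Theorem 5

Whether (1) covers a user depends only on the links inside its $(L+2)$-hop ball and their features. Take unit weights on a cycle of odd length $q$. Some user is always uncovered, so by symmetry each is uncovered with probability at least $1/q$. The same bound then holds for users of a path that are at least $L+2$ hops from both ends.

(a) Consider a component that is a path of $4q$ users with unit weights. At least three of its users are uncovered on average, so the policy earns at most $(4q-3)/2$. The rates $x_e=1/2$ are fair and earn $(4q-1)/2$. Giving weight zero to all other components, we see that $\Gamma_\delta$ is at least the number of these paths.

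Place $4q$ discs of radius $0.05$, with centers $0.8$ apart, along the middle of a $(4q+4)\times4$ rectangle. With probability at least $e^{-CL}$, each disc holds exactly one user and the rest of the rectangle is empty. This produces such a component. For $n\ge CL^2$, the square contains at least $cn/L$ disjoint rectangles, which proves (a).

(b) Apply the parity argument to the $q\times q$ torus. With unit weights, each grid user at least $L+2$ hops from the border is uncovered with probability at least $1/q^2$. The policy thus earns at most $k^2/2-(k-2L-4)^2/(2q^2)$. The links of the grid split into four matchings, and $d_e\ge3$ for $k\ge3$. So the rates $x_e=1/4$ are fair, and they earn $(k^2-k)/2$.

(c) Give weight $1$ to the path links and weight $0$ to the leaf links. Apply the parity argument to a $q$-cycle with a leaf at each user. Every path user far from the ends then lacks a successful path link with probability at least $1/q$. The policy earns at most $k/2-(k-2L-4)/(2q)$, whereas $F_0=\lfloor k/2\rfloor$. ∎
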